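\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\begin{document}

\title{Centrally Scheduled Rings of Energy Harvesting Sensors with Incremental Poisson Recharges:\\ A $B^{2/3}$ Law for the Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A ring of $n$ energy harvesting sensors that keeps a destination informed about $n$ physical processes is considered. Each process can be measured by the two sensors next to it. Every sensor has its own battery of size $B$, recharged one unit at a time by an independent unit rate Poisson process. An update costs one unit and is delivered instantly, and no energy can be passed between sensors. A central {\it online} scheduler, which sees all energy arrivals causally, chooses the updates. It is shown that the minimum long term average {\it age of information} exceeds its infinite battery value $1/2$ by $\Theta((nB)^{-2})+\exp(-\Theta(B^{2/3}))$, uniformly in $n$ and $B$, and that the same estimate holds when all future arrivals are known. Thus, on a long ring, an excess age of $\epsilon$ takes batteries of size $\Theta(\log^{3/2}(1/\epsilon))$, whereas an isolated sensor needs $\Omega(\epsilon^{-1/2})$. The main step is a causal construction of a flow that balances a planar Poisson process and attains the exponent of the Leighton--Shor matching theorem.
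\end{abstract}

\section{Introduction}

Energy harvesting sensors are placed along a closed perimeter, and their sensing ranges overlap, so that every monitored site is seen by two of them. The destination wants fresh measurements of all sites. Freshness is measured by the {\it age of information}, the time since a site was last reported. Each sensor has a finite battery, which sometimes overflows and sometimes runs empty. We determine how much battery such a network needs to come close to the age that unlimited batteries would give.

For one sensor the problem is well understood; see \cite{survey} for a survey of the area. With unit rate Poisson arrivals, \cite{wu} shows that the optimal age is $1/2$ for an infinite battery and about $0.9012$ for a unit battery, and gives a policy within $O((\log B)^2/B^2)$ of $1/2$. Our starting point is \cite{source}, which studies incremental recharges and finds the optimal energy-dependent thresholds for $B=2$. It closes by asking for provably near-optimal policies, in the spirit of \cite{shaviv}, for cases where exact analysis becomes combinatorial. Threshold policies are shown to be optimal for all $B$ in \cite{journal,bacinoglu}, and for full recharges in \cite{rbr}. Reference \cite{source} also compares incremental and full recharges, and attributes the advantage of the former to the scheduler's greater freedom to space its updates evenly. Here we study another such freedom, the choice of which sensor pays for an update.

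Redundant rechargeable sensors are studied under coverage objectives in \cite{kar,jaggi}; the latter proves asymptotic optimality for identical coverage and treats partial overlaps by simulation. The benefit of arranging limited flexibility in one long chain goes back to \cite{jordan}. Two works are close to ours mathematically. Reference \cite{kanoria} designs linear controllers for batteries joined by transmission lines of limited capacity. Reference \cite{bansal} obtains a polylogarithmic load imbalance, by a hierarchical rule, when balls arrive at the edges of a cycle and must be placed at an endpoint.

In this work, we show that the excess age of a long, centrally scheduled ring with independent Poisson recharges is $\exp(-\Theta(B^{2/3}))$, both online and offline. For an isolated sensor it is at least of order $B^{-2}$. The exponent comes from geometric matching. Energy arrivals form a Poisson process in the plane of position and time, and evenly spaced updates form a grid. An energy unit can move a distance of order $1$ in position and of order $B$ in time, or $\sqrt B$ in both after an area preserving rescaling. Leighton and Shor \cite{leighton} show that matching $\mu$ random points of unit density to a grid requires, and can be done with, a maximum distance of order $(\log\mu)^{3/4}$. This suggests that energy can be balanced over regions with $\log\mu$ of order $B^{2/3}$.

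Our lower bound makes this precise using a theorem of Shor \cite{shor}. The upper bound is the main contribution. The proofs of the matching theorem in \cite{leighton,talagrand} go through Hall's theorem and need all the points in advance, so they give no online policy. We construct an explicit flow that uses only the past and attains the same exponent. We are not aware of an earlier causal construction that does so.

\section{System Model and Problem Formulation}

There are $n\geq2$ sensors and $n$ sites, both indexed modulo $n$. Site $j$ lies between sensors $j$ and $j+1$, and only these two can update it. Each sensor is as in \cite{source}. It has a battery of integer size $B\geq1$, initially empty, and harvests single energy units according to a unit rate Poisson process $N_i(t)$. These processes are independent. A unit that arrives at a full battery is lost. An update reports one site, takes one unit from the sender's battery, and reaches the destination at once and without error. Energy cannot be transferred.

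Let $a_j(t)$ be the time since the last update of site $j$, with $a_j(0)=0$. The {\it excess age} of a policy is
\begin{align}\label{eq_obj}
\limsup_{T\to\infty}\frac1{nT}\sum_{j=1}^n\E\int_0^Ta_j(t)\,dt-\frac12 .
\end{align}
An {\it online} policy chooses the updates at time $t$ from the arrivals at all sensors up to time $t$ and from independent randomization. No cost is charged for this coordination. An {\it offline} policy may also use all future arrivals. We denote the infimum of (\ref{eq_obj}) over these two classes by $\delta(n,B)$ and $\delta_\off(n,B)$, respectively. If sensor $i$ updates site $i$ at each of its arrivals, the average age is $1$. Hence $\delta(n,B)\leq1/2$.

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms.

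\section{Optimal Excess Age: The $B^{2/3}$ Law}

The following is our main result. The lower bounds are proved in Appendix~\ref{app_low}, and the upper bound in Section~\ref{sec_pol}.

\begin{theorem}\label{thm_main}
There are absolute constants $c,C>0$ such that, in the model above, for all $n\geq2$ and $B\geq1$,
\begin{align}\label{eq_main}
c\left(\frac1{(nB)^2}+e^{-CB^{2/3}}\right)\leq\delta_\off(n,B)\leq\delta(n,B)\leq C\left(\frac1{(nB)^2}+e^{-cB^{2/3}}\right).
\end{align}
The lower bound $c(nB)^{-2}$ holds for every $n\geq1$ even if the sensors share a single battery of size $nB$ and every sensor can update every site.
\end{theorem}

Comparing the two terms in (\ref{eq_main}) gives the next corollary.

\begin{corollary}\label{cor_size}
The following hold both online and offline.
\begin{enumerate}
\item For small $\epsilon$ and $n\geq\epsilon^{-1/2}$, the least $B$ for which the optimal excess age is at most $\epsilon$ is $\Theta(\log^{3/2}(1/\epsilon))$. An isolated sensor needs $B\geq c\,\epsilon^{-1/2}$.
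\item If $B\geq C(\log n)^{3/2}$, the optimal excess age is $\Theta((nB)^{-2})$, which is within a constant factor of that of one shared battery. If $B\leq c(\log n)^{3/2}$, it is at least $c/n$.
\end{enumerate}
\end{corollary}

The upper bound rests on a statement about Poisson counts alone. Divide time into {\it frames} $((r-1)F,rF]$, $r\geq1$. Let $\xi_{i,r}$ be the number of arrivals at sensor $i$ in frame $r$. A bar denotes the average over $i$.

\begin{theorem}[Online balancing]\label{thm_bal}
For all $n\geq2$ and $F\geq C$, there are integers $J_{i,r}$ and reals $h_{i,r},\varepsilon_{i,r}$, determined by the arrivals up to time $rF$ and independent randomization, such that $J_{i,0}=h_{i,0}=0$ and, for $r\geq1$,
\begin{align}
&\xi_{i,r}-\bar\xi_r=(h_{i,r}-h_{i,r-1})+(J_{i,r}-J_{i-1,r})+\varepsilon_{i,r},\label{eq_bal}\\
&|J_{i,r}|\leq F/8,\qquad|h_{i,r}|\leq F,\qquad\E|\varepsilon_{i,r}|\leq Ce^{-cF^{2/3}}.\label{eq_bal_bd}
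\end{align}
\end{theorem}

Equation (\ref{eq_bal}) splits the surplus of a sensor into a part that it stores, a part that it passes to its neighbors, and a small error. Passing a unit to a neighbor will mean sending an update in its place.

\section{The Online Policy}\label{sec_pol}

We first derive the upper bound in (\ref{eq_main}) from Theorem~\ref{thm_bal}, and then prove that theorem.

\subsection{From Balancing to Updates}

Since $\delta\leq1/2$, we may assume that $B$ exceeds a large constant. Let $F$ be the largest multiple of $8$ with $9F\leq B$, and let $L=nF$.

All sites follow one clock, whose speed is adjusted slightly to track the total harvest. Put
\begin{align}
d(y)=\max\{L-|y|,\sqrt L\},\qquad v(y)=44\sgn(y)/d(y),
\end{align}
and define the clock reading $\vartheta$ and the total surplus $Y$ by
\begin{align}
\vartheta(t)=\int_0^t\big(1+v(Y(t'))\big)dt',\qquad Y(t)=\sum_iN_i(t)-n\vartheta(t).
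\end{align}
A {\it tick} occurs when $\vartheta$ reaches a positive integer. Since $|v|\leq44/\sqrt L$, consecutive ticks are between $1/2$ and $2$ time units apart, and each frame has between $7F/8$ and $9F/8$ ticks. A correction inversely proportional to the distance from the boundary is familiar from the control of Brownian motion in an interval \cite{lifshits}.

Write $\langle f\rangle=\limsup_{T\to\infty}T^{-1}\E\int_0^Tf\,dt$.

\begin{lemma}\label{lem_clock}
Let $\sigma(t)$ be the time since the last tick, or since time $0$ if there has been none. Then $\langle\sigma\rangle\leq1/2+CL^{-2}$ and $\langle\mathbf 1_{|Y|\geq L-1}\rangle\leq8L^{-6}$.
\end{lemma}

\begin{Proof}
Let $\Psi\geq0$ be the convex function with $\Psi(0)=0$ and $\Psi'(y)=\sgn(y)((L/d(y))^{11}-1)$. Almost everywhere, $\Psi''\leq11L^{11}d^{-12}$. The function $d$ is $1$-Lipschitz and large, and $1/d\leq\frac12L^{11}d^{-12}+2/L$. So the generator of $Y$, applied to $\Psi$ and divided by $n$, is
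\begin{align*}
\Psi(y+1)-\Psi(y)-(1+v)\Psi'(y)\leq11\frac{L^{11}}{d^{12}}-44\left(\frac{L^{11}}{d^{12}}-\frac1d\right)\leq-11\frac{L^{11}}{d^{12}}+\frac{88}L .
\end{align*}
Dynkin's formula gives $\langle(L/d)^{12}\rangle\leq8$. This proves the second claim and shows that $\langle v^2\rangle\leq CL^{-2}$.

Since $yv(y)\geq0$, the same formula for $y^2$ gives $\E Y(T)^2\leq nT$. Thus $\E\int_0^Tv\,dt=-\E Y(T)/n=o(T)$. On an interval of length $x$ between ticks we have $\int(1+v)\,dt=1$. By Cauchy--Schwarz, $x^2\leq\int(1+v)^{-1}dt\leq\int(1-v+2v^2)\,dt$. Summing $x^2/2$ over these intervals proves the first claim.
\end{Proof}

{\it The policy.} Every site is scheduled for an update at every tick. In frame $r$, sensor $j$ is responsible for site $j$ at the first $F/2+J_{j,r-1}$ ticks, and sensor $j+1$ is responsible at the remaining ticks. We call each such assignment a {\it duty}. Simultaneous duties of a sensor are handled one after the other. A duty that finds the battery empty is a {\it miss}. This policy is online and feasible.

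We first count the misses. Let $X_i(t)$ be $N_i(t)$ minus the number of duties of sensor $i$ up to time $t$. Its number of duties in frame $r$ is the number of ticks plus $J_{i,r-1}-J_{i-1,r-1}$, which is at most $2F$. Summing (\ref{eq_bal}) gives
\begin{align}
X_i(rF)=\frac{Y(rF)}n+\{\vartheta(rF)\}+h_{i,r}+J_{i,r}-J_{i-1,r}+\sum_{q\leq r}\varepsilon_{i,q},
\end{align}
where braces denote the fractional part. Let $Y^\circ$ be $Y$ clipped to $[-L,L]$. Then
\begin{align}\label{eq_X}
|X_i(rF)-G_r|\leq\frac{5F}2,\qquad\text{where }G_r=\sum_{q\leq r}\varepsilon_{i,q}+\frac{(Y-Y^\circ)(rF)}n .
\end{align}

Group the misses of sensor $i$ up to time $T$ into maximal runs that are not interrupted by an overflow. Suppose a run ends at time $t$ and the last overflow before it is at time $t'$. The battery goes from full to empty, so the run has exactly $X_i(t')-X_i(t)-B$ misses. Let $t'$ and $t$ lie in frames $r'$ and $r$. Within one frame $X_i$ falls by at most $2F$. Therefore $r'<r$, and (\ref{eq_X}) gives
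\begin{align*}
X_i(t')-X_i(t)-B\leq9F-B+G_{r'}-G_{r-1}\leq\sum_{r'<q<r}|G_q-G_{q-1}| .
\end{align*}
Different runs involve disjoint sets of indices $q$. A first run with no earlier overflow obeys the same bound with $r'=0$ and $B$ added.

The process $(Y-Y^\circ)/n$ accumulates expected variation at rate at most $3\cdot\mathbf 1_{|Y|\geq L-1}$. By (\ref{eq_bal_bd}) and Lemma~\ref{lem_clock}, the long term expected number of misses per sensor per unit time is at most
\begin{align}
p_{\rm miss}=Ce^{-cF^{2/3}}+24L^{-6}.
\end{align}

Next we bound the age. During the first $3F/8$ ticks of a frame, sensor $j$ is responsible for site $j$ and for no other site. So if it harvests during the first time unit of a frame, site $j$ is updated in that frame. These harvesting events are independent and have probability $1-e^{-1}$ each. Hence $\E a_j(t)^2\leq CF^2$ for all $t$.

We have $a_j(t)=\sigma(t)$ unless site $j$ was missed at the last tick. On average over the sites, this happens for a fraction at most $2p_{\rm miss}$ of the time. By Cauchy--Schwarz and Lemma~\ref{lem_clock}, the excess age is at most
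\begin{align*}
CL^{-2}+CF\sqrt{p_{\rm miss}}\leq C\big((nB)^{-2}+e^{-cB^{2/3}}\big),
\end{align*}
which is the upper bound in (\ref{eq_main}).

\subsection{A Causal Multiscale Flow}\label{sec_flow}

We turn to Theorem~\ref{thm_bal}. Each arrival will be spread over larger and larger regions of its own future, through at most $K$ scales. Balancing scale by scale is the method of \cite{akt}, and describing a matching by a vector field with given divergence follows \cite{ast}.

With round regions, each scale adds a vector of order $1$ to the flow, and the total can reach order $K$ with probability $e^{-O(K)}$. We instead use regions that are stretched by a factor up to $s$ in one direction and compressed by the same factor in the other. The long direction is kept nearly perpendicular to the flow of the larger scales, as in vector balancing \cite{spencer}. The long components then add in squares, to about $s\sqrt K$, and the short ones add to about $K/s$. The choice $s=K^{1/4}$ gives $K^{3/4}$. We now carry out this plan.

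{\it The plane.} Put $b=\sqrt F$, $K=\lfloor c_0F^{2/3}\rfloor$ and $s=K^{1/4}$. The small constant $c_0$ is fixed in Section~\ref{sec_pf}, and $F$ is large enough that $s\geq3$. Represent an arrival at sensor $i$ at time $t$ by the point $(b(i-\omega),t/b)$, with an independent $\omega$ uniform on $(0,1)$. This gives a unit intensity Poisson process on a half cylinder of circumference $nb$, which we extend periodically to the upper half plane. Let $\nu$ be its counting measure minus Lebesgue measure on the upper half plane. A point is {\it earlier} than another if its second coordinate is smaller.

Let $D$ be the closed unit disc. Fix a smooth probability density $\chi(w)=\chi^{(1)}(w_1)\chi^{(2)}(w_2)$, supported in $[-\frac12,\frac12]\times[\frac14,\frac12]\subset D$, such that $\sum_{l\in\mathbb Z}\chi^{(1)}(w_1+l/4)$ is constant. For $\chi^{(1)}$ one can take the uniform density on $[-\frac18,\frac18]$ convolved with a narrow smooth bump.

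{\it The scales.} Let $\Lambda\geq6$ be the constant of Lemma~\ref{lem_reg} below, which depends only on $\chi$. We use scales $\ell_k=\Lambda^k\ell_0$ for $0\leq k\leq\kappa$. If $4nb\geq\Lambda^K\sqrt K$, take $\kappa=K$ and $\ell_0=\sqrt K$. Otherwise choose $1\leq\kappa\leq K$ and $\ell_0\in[\sqrt K,\Lambda\sqrt K]$ so that $\ell_\kappa=4nb$; this is possible because $b\geq\Lambda\sqrt K$ for large $F$. In both cases $\ell_\kappa\leq4nb$.

{\it The shapes.} Let $\mathcal T$ be the group of upper triangular $2\times2$ matrices with positive diagonal. These matrices preserve the sign of the time coordinate, which is what will make the construction causal. A {\it shape} is an element of
\begin{align*}
\mathcal S=\{S\in\mathcal T:\ \det S=1,\ \|S\|_{\rm F}\leq s\}.
\end{align*}
We often use that $\|X^{-1}\|=\|X\|/\det X$ for $X\in\mathcal T$. The next lemma makes a shape thinner in a given direction.

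\begin{lemma}\label{lem_sq}
There is a Borel map $\Gamma:\mathcal S\times\R^2\to\mathcal S$ such that
\begin{align}\label{eq_sq}
\|S^{-1}\Gamma(S,U)\|\leq2,\qquad|\Gamma(S,U)^TU|\leq\tfrac12|S^TU|+3|U|/s .
\end{align}
\end{lemma}

\begin{Proof}
If $|S^TU|\leq3|U|/s$, take $\Gamma=S$. Otherwise let $e_1=S^TU/|S^TU|$, and let $e_2$ be a unit vector perpendicular to $e_1$. Then $Se_2$ is perpendicular to $U$, and the component of $Se_1$ along $U$ is $|S^TU|/|U|$. Since $\det S=1$, we get $|Se_2|=|U|/|S^TU|<s/3$.

Put $X=\frac12e_1e_1^T+2e_2e_2^T$. Then $\det X=1$, $(SX)^TU=\frac12S^TU$, and $\|SX\|_{\rm F}^2\leq s^2/4+4s^2/9\leq s^2$. Let $\Gamma$ be $SX$ multiplied on the right by the rotation that puts it in $\mathcal T$. The rotation changes none of the norms involved.
\end{Proof}

{\it The recursion.} We define shape fields $S_k(z)$ and vector fields $U_k(z)$ on the plane, from the largest scale down, and write $A_k=\ell_kS_k$. Start with $S_\kappa\equiv I$ and $U_\kappa\equiv0$. Given $S_k$ and $U_k$, with $k\geq1$, put $\Gamma_k(z)=\Gamma(S_k(z),U_k(z))$ and
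\begin{align}\label{eq_shape}
M_k(z)=\int\Gamma_k\big(z-A_k(z)w\big)\chi(w)\,dw,\qquad S_{k-1}(z)=\frac{M_k(z)}{\sqrt{\det M_k(z)}} .
\end{align}
At scale $k$, a unit mass born at $p$ is spread with the density
\begin{align*}
\chi_k(p,z)=\ell_k^{-2}\chi\big(A_k(p)^{-1}(z-p)\big).
\end{align*}
We move it from scale $k-1$ to scale $k$ along straight lines. For $Z\in\mathcal T$, let $Z_\theta=(1-\theta)Z+\theta I$ and
\begin{align*}
\Phi_Z(y)=\int_0^1(I-Z)Z_\theta^{-1}y\ \frac{\chi(Z_\theta^{-1}y)}{\det Z_\theta}\,d\theta .
\end{align*}
The continuity equation gives $\dv\Phi_Z(y)=\chi(Z^{-1}y)/\det Z-\chi(y)$. With $Z=A_k(p)^{-1}A_{k-1}(p)$, define
\begin{align}\label{eq_flow}
f_k(p,z)=\ell_k^{-1}S_k(p)\,\Phi_Z\big(A_k(p)^{-1}(z-p)\big),\qquad V_k(z)=\int f_k(p,z)\,\nu(dp),\qquad U_{k-1}=U_k+V_k .
\end{align}
Since $\dv_zf_k=\chi_{k-1}-\chi_k$, the total flow $U_0$ satisfies
\begin{align}\label{eq_div}
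\dv U_0(z)=\int\big(\chi_0(p,z)-\chi_\kappa(p,z)\big)\,\nu(dp).
\end{align}

The averaging in (\ref{eq_shape}) makes the shapes slowly varying, in the sense of \cite[Section 1.4]{hormander}, whatever the arrivals are. The proof of the next lemma is in Appendix~\ref{app_reg}.

\begin{lemma}\label{lem_reg}
If $\Lambda$ is a large enough constant, then for every realization each $S_k$ is continuously differentiable with values in $\mathcal S$, and
\begin{align}
\big\|S_k(z)^{-1}S_k(z+A_k(z)w)-I\big\|&\leq\tfrac14\qquad\text{for }|w|\leq10,\label{eq_slow}\\
\big\|S_k(z)^{-1}S_{k-1}(z)\big\|&\leq3\qquad\text{for }k\geq1.\label{eq_step}
\end{align}
\end{lemma}

By (\ref{eq_step}), the matrices $Z$ in (\ref{eq_flow}) have $\|Z\|\leq3/\Lambda\leq1/2$ and $\det Z=\Lambda^{-2}$, so they lie in a fixed compact subset of $\mathcal T$. Hence $\Phi_Z$ is smooth, is supported in $D\cap\{y_2>0\}$, and has derivatives up to order three bounded by a constant. In particular, $f_k(p,z)$ vanishes unless $p$ is earlier than $z$. The average in (\ref{eq_shape}) is also over earlier points. By induction, $S_k(z)$ and $U_k(z)$ are periodic, are continuous in $z$, and depend only on Poisson points earlier than $z$. They are therefore predictable.

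\subsection{The Size of the Flow}

Fix a point $z$. For $1\leq k\leq\kappa$, we measure the flow of scale $k$ in its own coordinates:
\begin{align}
\hat V_k(w)=S_k(z)^{-1}V_k\big(z+A_k(z)w\big),\qquad g_k=\max_{w\in D}\big(|\hat V_k(w)|+\|\nabla\hat V_k(w)\|\big).
\end{align}
Let $g=(g_1,\dots,g_\kappa)$. The following deterministic inequality is the central estimate.

\begin{lemma}\label{lem_key}
For every realization, $|U_0(z)|\leq18K^{1/4}|g|$.
\end{lemma}

\begin{Proof}
Fields without an argument are evaluated at $z$. Let $U^*=\max_k|U_k|$ and $\beta_k=|S_k^TU_k|$. We have $|V_k|\leq sg_k$ and $|U_k^TV_k|\leq\beta_kg_k$. Expanding $|U_k+V_k|^2$ and summing over the scales gives
\begin{align}\label{eq_pyth}
(U^*)^2\leq\sum_{k=1}^\kappa\big(2\beta_kg_k+s^2g_k^2\big)\leq2|\beta||g|+s^2|g|^2 .
\end{align}

To bound $\beta$, take $z'\in z+A_kD$. For $j>k$ we have $\|A_j^{-1}A_k\|\leq2^{k-j}$, so
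\begin{align*}
|U_k(z')-U_k|\leq o_k,\qquad\text{where }o_k=s\sum_{j>k}2^{k-j}g_j .
\end{align*}
Apply (\ref{eq_sq}) at $z'$, and then use (\ref{eq_slow}) and $s\geq3$:
\begin{align*}
|\Gamma_k(z')^TU_k|&\leq\tfrac12|S_k(z')^TU_k(z')|+3|U_k(z')|/s+so_k\\
&\leq\tfrac12|S_k(z')^TU_k|+3U^*/s+\big(\tfrac32s+\tfrac3s\big)o_k\ \leq\ \tfrac58\beta_k+3U^*/s+2so_k .
\end{align*}
The matrix $M_k$ is an average of such $\Gamma_k(z')$. Their diagonal entries are reciprocals of each other, so $\det M_k\geq1$ by Cauchy--Schwarz. The same bound therefore holds for $|S_{k-1}^TU_k|$. Adding $|S_{k-1}^TV_k|\leq s^2g_k$, we get
\begin{align}
\beta_{k-1}\leq\tfrac58\beta_k+3U^*/s+2s^2\sum_{j\geq k}2^{k-j}g_j .
\end{align}

Take Euclidean norms over $k$, using $\beta_\kappa=0$, Young's convolution inequality and $\sqrt\kappa\leq s^2$. This gives $|\beta|\leq8sU^*+\frac{32}3s^2|g|$. By (\ref{eq_pyth}), $(U^*)^2\leq16s|g|U^*+23s^2|g|^2$, and so $U^*\leq18s|g|$.
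\end{Proof}

Although the shapes depend on the arrivals, $|g|$ is as small as it would be for independent Gaussian coordinates. The proof of the next lemma is in Appendix~\ref{app_mom}.

\begin{lemma}\label{lem_mom}
For every $z$, $(\E|g|^K)^{1/K}\leq C\sqrt K$.
\end{lemma}

Together, the two lemmas give, with $C$ independent of $c_0$,
\begin{align}\label{eq_34}
\big(\E|U_0(z)|^K\big)^{1/K}\leq CK^{3/4}\qquad\text{for every }z .
\end{align}

\subsection{Proof of Theorem~\ref{thm_bal}}\label{sec_pf}

The square $Q_{i,r}=[b(i-1),bi]\times[b(r-1),br]$ has $\nu(Q_{i,r})=\xi_{i,r}-F$. Let $e$ be a side of such a square, with unit normal $\mathbf n_e$. Let $\pi_e(p)\in[-1,1]$ be the expected signed number of crossings of $e$ by the segment from $p$ to $p+A_0(p)w$, where $w$ has density $\chi$. Define the flux through $e$ as
\begin{align}\label{eq_flux}
\int\pi_e(p)\,\nu(dp)+\int_eU_0\cdot\mathbf n_e .
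\end{align}
Let $h'_{i,r}$ be the upward flux through the top side of $Q_{i,r}$, and let $J'_{i,r}$ be the rightward flux through its right side. Mass moves only forward in time, so both are known at the end of frame $r$, and $h'_{i,0}=0$.

For $p$ off the grid lines, the sum of $\pi_e(p)$ over the outward oriented sides of a square $Q$ is $\mathbf 1_Q(p)-\int_Q\chi_0(p,z)\,dz$. With (\ref{eq_div}), this yields
\begin{align}\label{eq_raw}
\xi_{i,r}-F=(h'_{i,r}-h'_{i,r-1})+(J'_{i,r}-J'_{i-1,r})+\rho_{i,r},\qquad\rho_{i,r}=\int_{Q_{i,r}}\int\chi_\kappa(p,z)\,\nu(dp)\,dz .
\end{align}
The kernel $\chi_\kappa$ is deterministic and spans a bounded number of periods. Hence $(\E\rho_{i,r}^2)^{1/2}\leq CF/\ell_\kappa$. If $\ell_\kappa=4nb$, the choice of $\chi^{(1)}$ makes $\rho_{i,r}$ the same for all $i$. Otherwise $\ell_\kappa\geq\Lambda^K$. In both cases,
\begin{align}\label{eq_rho}
\E|\rho_{i,r}-\bar\rho_r|\leq CFe^{-K}.
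\end{align}

Now note that $K^{3/4}\leq c_0^{3/4}b$. By (\ref{eq_34}) and the inequalities of Minkowski and Markov, the second term of (\ref{eq_flux}) exceeds $F/20$ in absolute value with probability at most $(20CK^{3/4}/b)^K$. We fix $c_0$ so small that this is at most $e^{-K}$, and that $\ell_0s\leq\Lambda K^{3/4}\leq b/1000$.

Then $\pi_e$ vanishes outside the $b/1000$ neighborhood of $e$, whose area is at most $F/400$. The first term of (\ref{eq_flux}) is bounded in absolute value by this area plus the number of Poisson points in the neighborhood. It exceeds $F/20$ with probability at most $e^{-cF}$. For large $F$, each flux therefore lies in $[-F/10,F/10]$ except with probability $2e^{-K}$.

Let $h^\circ$ and $J^\circ$ be $h'$ and $J'$ clipped to this interval. Equation (\ref{eq_raw}) holds for the clipped values with an additional error $\varepsilon'_{i,r}$. This error is zero unless one of four fluxes is clipped, and it is at most $|\xi_{i,r}-F|+|\rho_{i,r}|+F$ in absolute value. By Cauchy--Schwarz, $\E|\varepsilon'_{i,r}|\leq CFe^{-K/2}$.

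Finally, subtract the average over $i$ and round. With $\Sigma_{i,r}=\sum_{1\leq q\leq r}J^\circ_{i,q}$, put
\begin{align*}
J_{i,r}=\lfloor\Sigma_{i,r}\rfloor-\lfloor\Sigma_{i,r-1}\rfloor,\qquad h_{i,r}=h^\circ_{i,r}-\bar h^\circ_r+\{\Sigma_{i,r}\}-\{\Sigma_{i-1,r}\}.
\end{align*}
Then (\ref{eq_bal}) holds with $\varepsilon_{i,r}=\rho_{i,r}-\bar\rho_r+\varepsilon'_{i,r}-\bar\varepsilon'_r$. We have $|J_{i,r}|\leq F/10+1$ and $|h_{i,r}|\leq F/5+1$, and (\ref{eq_rho}) gives $\E|\varepsilon_{i,r}|\leq CFe^{-K/2}$. This proves (\ref{eq_bal_bd}). \hfill$\blacksquare$

\subsection{Comparison to Other Policies}

If each sensor serves only one site, the network consists of $n$ copies of the system in \cite{source}. By the last part of Theorem~\ref{thm_main}, even the optimal threshold policies of \cite{source,journal,bacinoglu} then leave an excess age of at least $cB^{-2}$.

If the shapes are frozen at $S_k\equiv I$, our flow becomes linear in the arrivals, as the controllers of \cite{kanoria} are. Lemma~\ref{lem_key} is then replaced by $|U_0|\leq\sqrt K|g|$, and the same proof gives only $e^{-c\sqrt B}$. Adapting the shapes is what raises the exponent from $1/2$ to $2/3$.

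Theorem~\ref{thm_bal} also applies to the allocation problem of \cite{bansal}. Their guarantee holds for any number of balls, whereas the following one is for polynomial horizons.

\begin{corollary}
Fix $\gamma\geq1$. Balls arrive at independent uniform edges of the $n$-cycle, and each must be placed at once at an endpoint. There is a randomized online rule under which, with probability $1-o(1)$, all loads stay within $O_\gamma((\log n)^{3/2})$ of each other throughout the first $n^\gamma$ arrivals.
\end{corollary}

\begin{Proof}
Attach the times of a rate $n$ Poisson process to the balls, and treat edge $\{i,i+1\}$ as sensor $i$. Let $F$ be an even integer of order $(\log n)^{3/2}$, with a large constant depending on $\gamma$. With probability $1-o(1)$, over the first $\lceil n^\gamma\rceil$ frames all $\xi_{i,r}$ lie in $[3F/4,2F]$ and $\sum_{i,r}|\varepsilon_{i,r}|\leq1$.

In frame $r$, send the first $F/2+J_{i,r-1}$ balls of edge $i$ to vertex $i+1$ and the rest to vertex $i$. By (\ref{eq_bal}), the load of vertex $i$ after frame $r$ is
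\begin{align*}
\sum_{q\leq r}\bar\xi_q+h_{i,r}+J_{i,r}-J_{i-1,r}+\sum_{q\leq r}\varepsilon_{i,q}.
\end{align*}
The first term is common to all vertices and the rest is $O(F)$. Within a frame, a load grows by at most $4F$.
\end{Proof}

\section{Conclusion and Future Directions}

For a centrally scheduled ring with independent incremental Poisson recharges, the optimal excess age is $\Theta((nB)^{-2})+\exp(-\Theta(B^{2/3}))$. Letting each sensor cover two sites thus changes the cost of finite batteries on a long ring from polynomial to stretched exponential. Knowing the future affects only the constants in this formula.

We have not optimized the constants, and those in the two exponents of (\ref{eq_main}) do not match. It is open whether the best online and offline constants are equal. Our scheduler also uses arrivals at distant sensors. It would be useful to know what can be achieved when each sensor sees only its neighbors' batteries, and how the law changes for other coverage graphs.

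\appendix

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm_main}}\label{app_low}

We use the following result of Shor \cite{shor}. Place $\mu$ independent uniform points in the unit square and give them independent fair signs. A minus point may be matched to a plus point above it and to its right. Then a maximum matching leaves $\Omega(\sqrt\mu(\log\mu)^{3/4})$ points unmatched in expectation.

By Hall's theorem, the number of unmatched minus points is the largest surplus of minus over plus points in a region above a nonincreasing curve. This surplus is at most the sum of the discrepancies of the two signs. Passing to Poisson sample sizes and to complementary regions changes expectations by $O(\sqrt\mu)$. So, for a unit intensity Poisson process in a rectangle of area $\mu\geq C$,
\begin{align}\label{eq_shor}
\E\sup_\Omega\big|\#(\text{points in }\Omega)-\text{area}(\Omega)\big|\geq c\sqrt\mu(\log\mu)^{3/4},
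\end{align}
where $\Omega$ ranges over the regions below nonincreasing curves.

{\it Nearly optimal policies are nearly periodic.} Take any offline policy with excess age strictly less than some $\eta\leq1$. Let $m_j(t)$ count the updates of site $j$ up to time $t$, and let $x$ run over its completed inter-update times, the first being measured from time $0$. Since $\sum x=T-a_j(T)$,
\begin{align*}
\int_0^Ta_j\,dt=\frac12\sum(x-1)^2+T-\frac{m_j(T)}2+\frac{(a_j(T)-1)^2-1}2 .
\end{align*}
The total number of updates is at most the total harvest minus the total overflow. Hence, for all large $T$,
\begin{align}\label{eq_budget}
\E\Big[\sum_j\sum(x-1)^2+\text{total overflow up to }T\Big]\leq2\eta nT .
\end{align}
By Cauchy--Schwarz, we also have $\E\sum_j\sum|x-1|\leq nT\sqrt{2\eta}$.

Fix $\tau\geq1$, take $T\geq2\tau$ large, and choose $t_0$ uniformly in $[0,T-\tau]$, independently of everything else. Let $W_i$ be the overflow of sensor $i$ in the window $(t_0,t_0+\tau]$. Put
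\begin{align*}
\Delta_j=1+a_j(t_0)+a_j(t_0+\tau)+2\sum|x-1|,
\end{align*}
where the sum is over the inter-update times of site $j$ that end in the window. At any time in the window, $a_j$ is at most one of these inter-update times or at most $a_j(t_0+\tau)$. Also, $t-m_j(t)$ equals $a_j(t)$ plus the sum of $x-1$ over the inter-update times completed by $t$. Therefore
\begin{align}\label{eq_count}
|m_j(t_0+\theta)-m_j(t_0)-\theta|\leq\Delta_j\qquad\text{for }0\leq\theta\leq\tau .
\end{align}
The average age is at most $3/2$, so (\ref{eq_budget}) gives
\begin{align}\label{eq_win}
\frac1n\sum_j\E[\Delta_j+W_j]\leq C(1+\tau\sqrt\eta).
\end{align}

{\it The polynomial term.} By energy conservation and (\ref{eq_count}), the total harvest in the window differs from $n\tau$ by at most $nB+\sum_j(\Delta_j+W_j)$. This harvest is Poisson with mean $n\tau$, so
\begin{align*}
c\sqrt{n\tau}\leq CnB+Cn\tau\sqrt\eta .
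\end{align*}
Taking $\tau=C_1nB^2$, with $C_1$ a large constant, gives $\eta\geq c(nB)^{-2}$. This argument used only that the total stored energy is at most $nB$. It therefore also covers a shared battery, and $n=1$.

{\it The exponential term.} Let $q=\lceil\exp(C_2B^{2/3})\rceil$, with $C_2$ a large constant. If $n\leq q$, the previous bound already gives $\eta\geq ce^{-CB^{2/3}}$. So assume $n>q$, and take $\tau=qB$. By (\ref{eq_win}), after rotating the labels, the sum $\Xi=\sum_{j=0}^q(\Delta_j+W_j)$ satisfies $\E\Xi\leq Cq(1+\tau\sqrt\eta)$.

Take any $\tau\geq\theta_1\geq\dots\geq\theta_q\geq0$, and count the updates sent by each sensor $i\in\{1,\dots,q\}$ during $(t_0,t_0+\theta_i]$. A counted update of site $j\geq1$ occurs by time $t_0+\theta_j$, and one of site $0$ occurs by time $t_0+\tau$. Conversely, for $1\leq j<q$, every update of site $j$ in $(t_0,t_0+\theta_{j+1}]$ is counted. By (\ref{eq_count}) and energy conservation at each sensor,
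\begin{align}\label{eq_stair}
\Big|\sum_{i=1}^q\big(N_i(t_0+\theta_i)-N_i(t_0)-\theta_i\big)\Big|\leq qB+\tau+\Xi ,
\end{align}
simultaneously for all such $(\theta_i)$.

Give each arrival at sensor $i$ an independent uniform position in $(i-1,i)$. The arrivals in the window then form a unit intensity Poisson process in a rectangle of area $q^2B$. Any region below a nonincreasing curve lies between two staircases of the kind in (\ref{eq_stair}) whose areas differ by at most $\tau$. By (\ref{eq_shor}),
\begin{align*}
cq\sqrt B(\log q)^{3/4}\leq qB+2\tau+\E\Xi\leq CqB(1+q\sqrt\eta).
\end{align*}
The left side is at least $cC_2^{3/4}qB$. For large $C_2$ this forces $q\sqrt\eta\geq1$, and so $\eta\geq ce^{-CB^{2/3}}$. Averaging the two lower bounds on $\eta$ completes the proof.

\subsection{Proof of Lemma~\ref{lem_reg}}\label{app_reg}

Let $\partial_u$ denote the derivative in direction $u$. We show by downward induction that $S_k$ is continuously differentiable, takes values in $\mathcal S$, and satisfies
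\begin{align}\label{eq_ind}
\big\|S_k(z)^{-1}\partial_{A_k(z)e}S_k(z)\big\|\leq|e|/100\qquad\text{for all }z,e .
\end{align}
This is clear for $S_\kappa\equiv I$. Assume it for $k$.

For $|w|\leq10$, let $X(\theta)=S_k(z)^{-1}S_k(z+\theta A_k(z)w)$. By (\ref{eq_ind}), $\|X'\|\leq\|X\|\|X^{-1}\||w|/100$. As long as $\|X-I\|\leq1/4$, this is less than $1/5$. Hence $\|X-I\|$ cannot reach $1/4$ for $\theta\leq1$, which proves (\ref{eq_slow}).

Now let $k\geq1$. By (\ref{eq_slow}) and (\ref{eq_sq}), $\|S_k(z)^{-1}\Gamma_k(z')\|\leq5/2$ for $z'\in z+A_k(z)D$. The average $M_k$ lies in $\mathcal T$ and has $\|M_k\|_{\rm F}\leq s$. Its determinant is at least $1$, by Cauchy--Schwarz applied to the diagonal entries. Thus $S_{k-1}\in\mathcal S$, inequality (\ref{eq_step}) holds, and $\|M_k^{-1}S_k\|\leq5/2$.

To differentiate, write
\begin{align*}
M_k(z)=\ell_k^{-2}\int\Gamma_k(z')\,\chi\big(A_k(z)^{-1}(z-z')\big)\,dz' .
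\end{align*}
Since $\Gamma_k$ is bounded, $M_k$ is continuously differentiable. In direction $A_k(z)e$, the argument $w$ of $\chi$ has derivative $e-S_k^{-1}(\partial_{A_ke}S_k)w$, whose length is at most $2|e|$ on the support of $\chi$. Therefore $\|M_k^{-1}\partial_{A_ke}M_k\|\leq C_\chi|e|$, with $C_\chi$ depending only on $\chi$. Moreover,
\begin{align*}
S_{k-1}^{-1}\partial S_{k-1}=M_k^{-1}\partial M_k-\tfrac12\operatorname{tr}(M_k^{-1}\partial M_k)\,I .
\end{align*}
Finally, $A_{k-1}e=A_ke'$ with $|e'|\leq3|e|/\Lambda$. So the left side of (\ref{eq_ind}) for $k-1$ is at most $6C_\chi|e|/\Lambda$. Taking $\Lambda=\max\{6,600C_\chi\}$ completes the induction.

\subsection{Proof of Lemma~\ref{lem_mom}}\label{app_mom}

The shapes at $z$ may depend on the arrivals that contribute to $V_k(z)$. We remove this dependence by summing over a deterministic list of approximate shapes.

{\it Reference shapes.} Choose a finite subset $\mathcal N$ of the compact set $\{X\in\mathcal T:\det X=1,\ \|X\|\leq4\}$ such that every $X$ in this set has some $X_0\in\mathcal N$ with $\|X_0^{-1}X\|\leq5/4$. A {\it reference sequence} $R=(R_k)$ has $R_\kappa=I$ and $R_k^{-1}R_{k-1}\in\mathcal N$. There are at most $|\mathcal N|^K$ of them.

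We say that $R$ {\it fits} if $\|R_k^{-1}S_k(z)\|\leq5/4$ for all $k$. If this inequality holds at $k$, then (\ref{eq_step}) gives $\|R_k^{-1}S_{k-1}(z)\|\leq4$, so $R_{k-1}$ can be chosen to satisfy it too. Hence some reference sequence fits in every realization.

For a fixed $R$ and $w\in2D$, define
\begin{align}\label{eq_ref}
V_k^R(w)=\int R_k^{-1}f_k(p,z+\ell_kR_kw)\,\mathbf 1\big\{\|R_k^{-1}S_k(p)\|\leq2\big\}\,\nu(dp).
\end{align}
If $R$ fits, the indicator can be dropped. Indeed, let $z'=z+\ell_kR_kw$ and suppose $f_k(p,z')\neq0$. Then $z'\in p+A_k(p)D$ and $z'\in z+\frac52A_k(z)D$. Using (\ref{eq_slow}) at $p$ and at $z$, we get $\|R_k^{-1}S_k(p)\|\leq(5/4)^3<2$.

So when $R$ fits, $\hat V_k(w)=X^{-1}V_k^R(Xw)$ for $w\in D$, where $X=R_k^{-1}S_k(z)$. The planar Sobolev embedding $W^{3,1}\subset C^1$ and Minkowski's inequality then give
\begin{align}\label{eq_sob}
|g|\leq C\sum_{|\alpha|\leq3}\int_{2D}|\zeta^{R,\alpha}(w)|\,dw,\qquad\zeta^{R,\alpha}(w)=\big(\partial^\alpha V_k^R(w)\big)_{k=1}^\kappa\in\R^{2\kappa}.
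\end{align}

{\it A fixed sequence.} Fix $R$, $\alpha$ and $w$, and write $\zeta=\zeta^{R,\alpha}(w)$. We do not condition on $R$ fitting. The $\partial^\alpha$ derivative of the integrand in (\ref{eq_ref}) is predictable. By (\ref{eq_flow}) it is bounded by $C/\ell_k$, and it vanishes outside the deterministic set $P_k=z+4\ell_kR_kD$, which has area $16\pi\ell_k^2$. Hence, for a deterministic unit vector $y=(y_k)\in(\R^2)^\kappa$, we have $y\cdot\zeta=\int H\,d\nu$, where $H$ is predictable and
\begin{align*}
|H|\leq H^*=C\sum_k|y_k|\ell_k^{-1}\mathbf 1_{P_k}.
\end{align*}
The area of $P_j\cap P_k$ is at most that of the smaller set. Therefore
\begin{align}\label{eq_env}
\sup H^*\leq\frac C{\ell_0}\leq\frac C{\sqrt K},\qquad\int(H^*)^2\leq C\sum_{j,k}|y_j||y_k|\Lambda^{-|j-k|}\leq C .
\end{align}

Since $\|\ell_kR_k\|\leq\ell_\kappa\leq4nb$, the support of $H^*$ spans a bounded number of periods. Folding $H$ onto the cylinder thus preserves predictability and, up to constants, the bounds (\ref{eq_env}). On the cylinder, the exponential supermartingale of a compensated Poisson integral gives, for every $\lambda$,
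\begin{align*}
\E\exp\Big(\lambda\int H\,d\nu-\int\big(e^{\lambda H}-1-\lambda H\big)\,dp\Big)\leq1 .
\end{align*}
Take $\lambda=\sqrt K$. By (\ref{eq_env}), $|\lambda H|\leq C$, and the second integral is at most $CK$. Hence $\E\exp(\sqrt K\,y\cdot\zeta)\leq e^{CK}$.

Summing over a $1/2$-net of the unit sphere, of size at most $5^{2K}$, gives $\E\exp(\sqrt K|\zeta|/2)\leq e^{CK}$. Since $x^K\leq K^Ke^x$ for $x\geq0$, we obtain $(\E|\zeta|^K)^{1/K}\leq C\sqrt K$.

By Minkowski's inequality, the right side of (\ref{eq_sob}) has $K$th moment at most $(C\sqrt K)^K$ for each $R$. Some $R$ always fits, so $\E|g|^K\leq|\mathcal N|^K(C\sqrt K)^K$. This proves the lemma.

\end{document}
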